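# A SHORT PROOF OF THE AUGMENTABILITY THEOREM FOR MATROID INTERSECTION WITH PRIORITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathbf M_1,\mathbf M_2$ be matroids on a finite set $E$, and let $A\subseteq E$. A common independent set is called feasible if it contains as many elements of $A$ as possible. Kamiyama (2013) proved that a feasible set is of maximum size among feasible sets if and only if its exchange graph has no augmenting path avoiding certain "bad" arcs, and that a shortest such path yields a larger feasible set. The bad arcs are defined through a Dulmage-Mendelsohn type decomposition. We give a short proof of this theorem from the matroid axioms. The proof uses the indices of the blocks of the decomposition as weights. Under these weights, an arc is bad exactly when its two ends have different weights.

**Keywords:** Discrete optimization, matroid intersection, weight splitting, Dulmage-Mendelsohn decomposition

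## 1. Introduction

Suppose that two matroids share a finite ground set $E$, and that the elements of a subset $A$ have priority over the others. We look for a common independent set that takes as many elements of $A$ as possible and, subject to this, is as large as possible. Kamiyama [7] introduced this problem as a matroid version of the two-rank case of the rank-maximal matching problem of Irving, Kavitha, Mehlhorn, Michail and Paluch [6]. His main result is an "augmentability" theorem (Theorem 5.1 below). It says that the usual shortest augmenting path method solves the problem once certain bad arcs are deleted from the exchange graph. These arcs are determined by a Dulmage-Mendelsohn type decomposition $(A_0;A_1,\dots,A_k;A_{k+1})$ of $A$.

The proof in [7], which is the only one we know of, consists of seven lemmas and two claims. It establishes rank identities and uses them to locate the arcs of the exchange graph. It then cuts an augmenting path into its maximal segments inside $A$ and examines the ways in which a segment can begin and end. Finally, it invokes the augmenting path theorems for both maximum-size matroid intersection [1, 8] and maximum-weight matroid intersection [8].

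Our purpose is to give a simpler proof of the full theorem. We give each element of $A_i$ the weight $i$ in the first matroid and the weight $k+1-i$ in the second. Elements outside $A$ get weight zero. Every feasible set then has maximum weight in each matroid separately, and the bad arcs are precisely the exchanges that lose weight. These two observations replace the rank identities and the whole analysis of segments. We assume neither augmenting path theorem and no min-max theorem. Everything is derived from the matroid axioms.

The closest earlier method is the weight splitting of Frank [4]. Lemmas 3.1 and 3.2 are versions of the augmentation step and the weight adjustment step of his algorithm, and Lemma 2.1 is the optimality criterion behind the greedy algorithm [3]. We prove these three lemmas in full but claim no novelty for them. Our contribution is the explicit splitting (4.2) and the identification of its tight arcs with the arcs kept in [7]. Kamiyama [7, Section 5.2] already suggested that a careful analysis of Frank's algorithm might match his running time. Later, Huang, Kakimura and Kamiyama [5] used weight splitting to obtain an algorithm for any number of ranks. (For the relation between ranks and weights, see also [2].)

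Section 2 fixes notation and treats a single matroid. Section 3 proves the two lemmas on pairs of matroids. Section 4 turns the decomposition into weights, and Section 5 proves the theorem. Section 6 contains two remarks.

## 2. Preliminaries

We abbreviate $X\cup\{x\}$ to $X+x$ and $X\setminus\{x\}$ to $X-x$. The symmetric difference of $X$ and $Y$ is denoted by $X\triangle Y$, and the characteristic function of $X$ by $\chi_X$.

A **matroid** $\mathbf M=(E,\mathcal I)$ consists of a finite set $E$ and a nonempty family $\mathcal I$ of subsets of $E$, called **independent sets**, with the following properties.

**(I1)** Every subset of an independent set is independent.

**(I2)** For $I,J\in\mathcal I$ with $|I|<|J|$, there is $x\in J\setminus I$ with $I+x\in\mathcal I$.

A **circuit** is a minimal set that is not independent. A **base of** $X\subseteq E$ is a maximal independent subset of $X$. By (I2), it is a largest independent subset of $X$. The matroid on $X$ formed by the independent subsets of $X$ is denoted by $\mathbf M|X$.

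A **weight function** is a function $f$ from $E$ to the *nonnegative integers*, and we write $f(X):=\sum_{x\in X}f(x)$. An independent set $I$ is **$f$-optimal in $\mathbf M$** if $f(I)\ge f(J)$ for every $J\in\mathcal I$.

**Lemma 2.1.** *Let $f$ be a weight function. An independent set $I$ is $f$-optimal in $\mathbf M$ if and only if the following conditions hold.*

**(G1)** *If $x\in E\setminus I$ and $I+x\in\mathcal I$, then $f(x)=0$.*

**(G2)** *If $x\in E\setminus I$, $y\in I$ and $I-y+x\in\mathcal I$, then $f(x)\le f(y)$.*

*Proof.* Necessity follows by comparing $I$ with $I+x$ and $I-y+x$.

For sufficiency, put $F_s:=\{x\in E\mid f(x)\ge s\}$ for each integer $s\ge1$. Suppose that $(I\cap F_s)+x$ is independent for some $x\in F_s\setminus I$, and extend it to a base of $I+x$. This base has at least $|I|$ elements, so it is either $I+x$ or $I-y+x$ with $y\in I\setminus F_s$. This contradicts (G1) or (G2), respectively. Hence $I\cap F_s$ is a base of $F_s$, and every $J\in\mathcal I$ satisfies
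$$f(J)=\sum_{s\ge1}|J\cap F_s|\le\sum_{s\ge1}|I\cap F_s|=f(I).\qquad\square$$

From now on, $\mathbf M_1=(E,\mathcal I_1)$ and $\mathbf M_2=(E,\mathcal I_2)$ are matroids and $A$ is a subset of $E$. A common independent set is **feasible** if no common independent set contains more elements of $A$. The **matroid intersection problem with priority constraints** is to find a feasible set of maximum size.

## 3. Matroid Intersection Problems

The **exchange graph** $D(I)$ of a common independent set $I$ is the directed graph on $E$ that has, for $x\in E\setminus I$ and $y\in I$,

- the **1-arc** $(y,x)$ if $I-y+x\in\mathcal I_1$, and
- the **2-arc** $(x,y)$ if $I-y+x\in\mathcal I_2$.

For $t\in\{1,2\}$, put $S_t(I):=\{x\in E\setminus I\mid I+x\in\mathcal I_t\}$. An **augmenting path** is a simple directed path in $D(I)$ from $S_1(I)$ to $S_2(I)$, possibly with only one vertex. We identify a path with its vertex set, so its **size** is its number of vertices.

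Let $w_1,w_2$ be weight functions. The **slack** of a $t$-arc with ends $y\in I$ and $x\notin I$ is $w_t(y)-w_t(x)$. An arc is **tight** if its slack is zero, and a path is **tight** if all its arcs are. We say that $(w_1,w_2)$ **certifies** $I$ if $I$ is $w_t$-optimal in $\mathbf M_t$ for $t=1,2$. By Lemma 2.1, this is equivalent to the following condition.
$$w_t\text{ vanishes on }S_t(I)\text{ for }t=1,2,\text{ and every arc of }D(I)\text{ has nonnegative slack.}\tag{3.1}$$

The next two lemmas, and the ideas of their proofs, go back to Frank [4] (see also [10, Section 41.3]).

**Lemma 3.1.** *Suppose that $(w_1,w_2)$ certifies $I$, and let $P$ have minimum size among the tight augmenting paths. Then $I\triangle P$ is a common independent set of size $|I|+1$, and $w_t(I\triangle P)=w_t(I)$ for $t=1,2$.*

*Proof.* Write $P=(x_0,y_1,x_1,\dots,y_m,x_m)$, where $x_j\notin I$ and $y_j\in I$. Clearly $|I\triangle P|=|I|+1$. Interchanging the indices 1 and 2 reverses all arcs, so it suffices to treat $\mathbf M_1$ and $w_1$. We have $w_1(x_0)=0$ and $w_1(x_j)=w_1(y_j)$ for $j\ge1$. Hence $w_1(I\triangle P)=w_1(I)$.

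Suppose that $I\triangle P$ contains a circuit $C$ of $\mathbf M_1$. Then $C\not\subseteq I$. Choose $x_j\in C$ with $w_1(x_j)$ minimum and, subject to this, with $j$ minimum. Put $K:=I$ if $j=0$, and $K:=I-y_j$ otherwise. Then $K+x_j\in\mathcal I_1$ and $C\cap I\subseteq K$.

Extend $C-x_j$ to a base $B$ of $K\cup C$ in $\mathbf M_1$. We have $x_j\notin B$ and $|B|\ge|K+x_j|$. So (I2), applied to $K$ and $B$, gives an element $x_i\in C-x_j$ with $K+x_i\in\mathcal I_1$. By (G1) or (G2), $w_1(x_i)\le w_1(x_j)$. The choice of $x_j$ now forces $w_1(x_i)=w_1(x_j)$ and $i>j$.

If $j=0$, then $x_i\in S_1(I)$. If $j\ge1$, then $(y_j,x_i)$ is a tight arc. In either case we obtain a tight augmenting path smaller than $P$, a contradiction. $\square$

**Lemma 3.2.** *Suppose that $(w_1,w_2)$ certifies $I$ and that there is no tight augmenting path. Then every common independent set $J$ satisfies*
$$w_1(J)+w_2(J)+|J|\le w_1(I)+w_2(I)+|I|.$$

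*Proof.* Let $U$ be the set of vertices reachable from $S_1(I)$ along tight arcs, and put
$$w_1':=w_1+\chi_{E\setminus U},\qquad w_2':=w_2+\chi_U.$$
Since $S_1(I)\subseteq U$ and $S_2(I)\cap U=\emptyset$, each $w_t'$ vanishes on $S_t(I)$. Passing to the new weights lowers the slack of an arc only if the arc leaves $U$, and then by exactly one. Such an arc was not tight, so its slack was at least one. Thus $(w_1',w_2')$ certifies $I$ by (3.1). Adding the inequalities $w_t'(J)\le w_t'(I)$ for $t=1,2$ proves the lemma. $\square$

## 4. Dulmage-Mendelsohn Type Decomposition

We recall the decomposition used in [7] (see [9] for background). Fix a maximum-size common independent set $I^*$ of $\mathbf M_1|A$ and $\mathbf M_2|A$. A common independent set $I$ of $\mathbf M_1,\mathbf M_2$ is then feasible if and only if $|I\cap A|=|I^*|$.

Let $D^*,S_1^*,S_2^*$ denote $D(I^*),S_1(I^*),S_2(I^*)$ formed with respect to $\mathbf M_1|A$ and $\mathbf M_2|A$. There is no path from $S_1^*$ to $S_2^*$ in $D^*$, since otherwise Lemma 3.1 with zero weights would contradict the choice of $I^*$. Hence $A$ is the disjoint union of the following blocks.

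- $A_0$ is the set of vertices reachable from $S_1^*$ in $D^*$.
- $A_{k+1}$ is the set of vertices from which $S_2^*$ is reachable in $D^*$.
- $A_1,\dots,A_k$ are the strongly connected components of the graph left after deleting these two sets. They are numbered so that $i\ge j$ whenever $A_j$ is reachable from $A_i$ in that graph.

Here $k$ may be zero, and $A_0$ and $A_{k+1}$ may be empty. The sequence $(A_0;A_1,\dots,A_k;A_{k+1})$ is a **DM type decomposition** for $I^*$. No arc of $D^*$ leaves $A_0$ or enters $A_{k+1}$. Therefore
$$S_1^*\subseteq A_0,\qquad S_2^*\subseteq A_{k+1},\qquad i\ge j\ \text{ for every arc of }D^*\text{ from }A_i\text{ to }A_j.\tag{4.1}$$

In the rest of the paper, we use the weights
$$\bigl(w_1(x),w_2(x)\bigr):=\begin{cases}(i,\;k+1-i)&\text{if }x\in A_i,\\(0,\;0)&\text{if }x\notin A.\end{cases}\tag{4.2}$$
They satisfy $w_1+w_2=(k+1)\chi_A$. In any exchange graph, an arc from $A_i$ to $A_j$ has slack $i-j$, whether it is a 1-arc or a 2-arc.

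**Lemma 4.1.** *The pair $(w_1,w_2)$ in (4.2) certifies every feasible set.*

*Proof.* By (4.1), the set $I^*$ satisfies (3.1) with respect to $\mathbf M_1|A$ and $\mathbf M_2|A$. So, for $t=1,2$ and every $J\in\mathcal I_t$,
$$w_t(J)=w_t(J\cap A)\le w_t(I^*).$$
A feasible set $I$ satisfies $w_1(I)+w_2(I)=(k+1)|I^*|=w_1(I^*)+w_2(I^*)$. Hence it attains both upper bounds. $\square$

## 5. Main Results

Fix any $I^*$ and any DM type decomposition as in Section 4, and let $I$ be a feasible set. Following [7], we call an arc $(u,v)$ of $D(I)$ **bad** in each of the following cases.
$$u\in A_i\text{ and }v\in A_j\text{ with }i\ne j.\tag{5.1}$$
$$u\in E\setminus(I\cup A)\text{ and }v\in(I\cap A)\setminus A_{k+1}.\tag{5.2}$$
$$u\in(I\cap A)\setminus A_0\text{ and }v\in E\setminus(I\cup A).\tag{5.3}$$
Let $\mathcal Q(I)$ be the set of augmenting paths in $D(I)$ that use no bad arc.

**Theorem 5.1** (Kamiyama [7, Theorem 5.1]). *Let $I$ be a feasible common independent set of $\mathbf M_1,\mathbf M_2$. A feasible common independent set of size $|I|+1$ exists if and only if $\mathcal Q(I)\ne\emptyset$. In that case, $I\triangle P$ is such a set for every minimum-size path $P$ in $\mathcal Q(I)$.*

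### 5.1. Proof of Theorem 5.1

By Lemma 4.1, $(w_1,w_2)$ certifies $I$, so all slacks in $D(I)$ are nonnegative. We first check that *an arc is bad if and only if it is not tight*. Take a $t$-arc with ends $y\in I$ and $x\notin I$.

- If $y\notin A$, then the arc is not bad. Its slack is $-w_t(x)\le0$, so it is tight.
- If $x,y\in A$, then its slack is nonzero exactly when $x$ and $y$ lie in different blocks. This is (5.1).
- If $y\in A$ and $x\notin A$, then its slack is $w_t(y)$. For $t=2$, it is nonzero exactly when $y\notin A_{k+1}$, which is (5.2). For $t=1$, it is nonzero exactly when $y\notin A_0$, which is (5.3).

Thus $\mathcal Q(I)$ is the set of tight augmenting paths.

Suppose that $\mathcal Q(I)\ne\emptyset$, and let $P$ be a minimum-size path in it. By Lemma 3.1, $I\triangle P$ is a common independent set of size $|I|+1$, and it has the same weight as $I$ under $w_1+w_2=(k+1)\chi_A$. Hence it is feasible.

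Suppose that $\mathcal Q(I)=\emptyset$. By Lemma 3.2, every common independent set $J$ satisfies
$$(k+1)|J\cap A|+|J|\le(k+1)|I\cap A|+|I|.$$
If $J$ is feasible, then $|J\cap A|=|I\cap A|$, and so $|J|\le|I|$. $\square$

### 5.2. Algorithm and its time complexity

The algorithm of [7] follows as in that paper. Starting from the empty set, compute $I^*$ by augmenting along shortest paths for $\mathbf M_1|A$ and $\mathbf M_2|A$. This is justified by Lemmas 3.1 and 3.2 with zero weights. Compute a DM type decomposition and put $I:=I^*$. While $\mathcal Q(I)\ne\emptyset$, replace $I$ by $I\triangle P$ for a minimum-size path $P\in\mathcal Q(I)$.

The final set $I$ is optimal. Indeed, any larger feasible set could be reduced to size $|I|+1$ by deleting elements outside $A$, contrary to Theorem 5.1.

Let $\gamma$ be the size of an optimal solution, and let $T$ bound the time needed to construct $D(I)$, $S_1(I)$ and $S_2(I)$ for a common independent set $I$. There are $\gamma$ augmentations in total. Each breadth-first search takes $O(T)$ time, and so does the decomposition. The running time is therefore $O((\gamma+1)T)$.

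## 6. Concluding Remarks

We have proved Kamiyama's theorem by reading a DM type decomposition as a weight splitting. The same weights explain the outcome of the case analysis in [7]. There, the length of an augmenting path $P=(x_0,y_1,x_1,\dots,y_m,x_m)$ for a feasible set $I$ is $l(P)=|I\cap A|-|(I\triangle P)\cap A|$. Since $w_1(x_0)=w_2(x_m)=0$, we have
$$(k+1)\,l(P)=\sum_{j=1}^m\bigl(w_2(y_j)-w_2(x_{j-1})\bigr)+\sum_{j=1}^m\bigl(w_1(y_j)-w_1(x_j)\bigr).$$
The right-hand side is the total slack of $P$. So $l(P)=0$ if $P$ uses no bad arc, and $l(P)\ge1$ otherwise. These are the length statements of Lemmas 5.4 and 5.5 of [7].

Finally, the proof uses only property (4.1) of the decomposition, and not the strong connectivity of its blocks. Theorem 5.1 therefore holds for every ordered partition $(A_0,\dots,A_{k+1})$ of $A$ satisfying (4.1), with the bad arcs defined from that partition. In particular, two blocks suffice: one may take $k=0$, let $A_0$ be the set of vertices reachable from $S_1^*$ in $D^*$, and put $A_1:=A\setminus A_0$.
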